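# Sharp screening and prediction rates for sparse-input hierarchical networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-input hierarchical networks pass the covariates through a learned filter and place $L_1$ penalties on the filter and on all weights. Feng and Simon (2020) analyzed a surrogate that bounds the total variation instead. They placed the sample size for screening variables of predictive value $\gamma$ between $\gamma^{-1}$ and $\gamma^{-2}\log d$. We analyze the $L_1$ norms themselves, for fixed depth, arbitrary width, bounded covariates and Gaussian noise.

If the true network has bounded penalty and $d\ge\gamma^{-2}$, order $\gamma^{-4/3}\log d$ observations suffice. This is optimal in the worst case over the number of omissions tolerated, and the exponent $4/3$ remains optimal when none is tolerated. For averages of $B$ networks, the sharp order is $\min(B^{2/3}\gamma^{-4/3},\gamma^{-2})\log d$.

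On the surrogate's own model class, the comparison reverses. For $d\ge n^2$ and $\log d=o(n)$, we construct an additive function of unit variation on which every global minimizer, under any nondecreasing penalty of the layerwise $L_1$ norms, has in-sample squared error at least of order $(\log d/n)^{3/8}$. The exponent $3/8$ is sharp for true networks with one hidden layer, whereas the surrogate attains $1/2$.

## 1 Introduction

Neural networks can be fit to data with many more covariates than observations, provided that they are suitably regularized. Their theory usually measures regularity by a sum over the paths of the network, while fitting procedures usually penalize a sum over its weights. A bound on the second quantity implies a bound on the first, so it is tempting to treat the two as interchangeable.

SIER-net and its ensemble version EASIER-net (Feng and Simon, 2020) are a case in point. These methods multiply each covariate by a trainable filter coefficient, connect every layer to the output, and apply lasso penalties to the filter and the weights. Their theoretical support concerns least squares under a bound on the total path variation. That estimator retains variables of predictive value $\gamma$ once $n\gtrsim\gamma^{-2}\log d$, and the accompanying lower bound has order $\gamma^{-1}$. Feng and Simon suggested that further assumptions on the estimator could narrow this gap, and that the constrained and penalized estimators can behave alike when suitably tuned.

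Our aim is to find out how far each suggestion can be taken.

We first study networks whose SIER-net penalty is bounded. Because of the filter, they can be estimated with squared error of order $(\log(dn)/n)^{3/4}$ at any fixed depth and any width. This improves the screening exponent from $2$ to $4/3$. We prove that no procedure improves it further, even with independent covariates and only logarithmically many of them. Ensembles interpolate between the two exponents at a rate that we determine.

We then return to networks of bounded variation. We give an example in which every setting of the layerwise $L_1$ norms either cannot represent the signal or fits too much noise. The best worst-case in-sample rate over true networks with one hidden layer has exponent $3/8$ rather than $1/2$. Adding penalty parameters does not help.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

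## 2 Related Work

Width-free complexity bounds for norm-constrained networks were developed by Neyshabur et al. (2015), Golowich et al. (2018) and Barron and Klusowski (2019). Nakhleh and Nowak (2026) give a recent treatment. These bounds lead to squared error of order $n^{-1/2}$ up to logarithms, as do the guarantees of Taheri et al. (2021) for $L_1$ regularization. Golestaneh et al. (2024) prove a lower bound of order $\sqrt{\log d/n}$ for $L_1$-bounded networks without an input filter. Faster rates are known when the number of active parameters is limited (Schmidt-Hieber, 2020). We obtain a faster rate from norm bounds alone.

Penalizing the factors of a product induces a fractional penalty on the product (Hoff, 2017). The linear branch of SIER-net is accordingly an $\ell_{1/2}$-regularized linear model, for which the exponent $3/4$ is known (Raskutti et al., 2011; Wang et al., 2014). Our Theorem 2 adapts the usual lower bound for such models. The corresponding upper bounds treat large and small coefficients separately. Our new step is a separation of the *edges* of a deep network that remains valid through the nonlinearities.

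Comminges and Dalalyan (2012) give tight conditions for nonparametric variable selection over smoothness classes. Feng and Simon (2019) and Du et al. (2025) study sparse-input networks under identifiability or curvature conditions. We use only the predictive value. Our Theorem 3 uses the second-moment method (Ingster and Suslina, 2003), with a prior that is cheap under the SIER-net penalty.

Zhang et al. (2017) prove lower bounds for penalized linear regression that hold for all tuning parameters, by exhibiting bad local minima. Chatterjee (2014) relates the error of least squares to its ability to fit noise. Our Theorem 4 concerns global minima. It combines Chatterjee's viewpoint with the observation that a few neurons leave many input directions unseen (see, e.g., Ghorbani et al., 2019). Its matching upper bound borrows multilevel sampling from Giles (2008).

## 3 Results

### 3.1 Notation

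We observe $n\ge2$ independent copies of $(X,Y)$, where $X\in[-1,1]^d$, $d\ge2$, and $Y=\mu(X)+\sigma\xi$. Here $\sigma>0$, and $\xi$ is standard normal and independent of $X$. Write $P$ for the joint law and $\|\cdot\|$ for the $L_2(P)$ norm. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. Put
$$
\hat L(f)=\|Y-f\|_n^2,\qquad \tau=\frac{\log(dn)}{n}.
$$
The support $s(f)$ is the set of coordinates on which $f$ depends.

A sparse-input hierarchical network with $H\ge1$ hidden layers computes
$$
z_0=(\beta_ix_i)_{i\le d},\qquad z_l=(z_{l-1}W_l+b_l)_+\quad(1\le l\le H),\qquad f(x)=b+\sum_{l=0}^H\alpha_l\,z_lw_l,
$$
where $\alpha$ is a trainable probability vector. We call the $l$th summand *branch* $l$. The *layer norms* are the entrywise norms $\|\beta\|_1$, $\|W_l\|_1$ and $\|w_l\|_1$. SIER-net minimizes
$$
\hat L(f)+\lambda_1\big(\|\beta\|_1+\|w_0\|_1\big)+\lambda_2\sum_{l=1}^H\big(\|W_l\|_1+\|w_l\|_1\big). \tag{1}
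$$
The biases are unrestricted.

Fix $R>0$. Let $\mathcal E_B$ consist of the functions bounded by one that are averages of $B$ networks, of any widths, each with layer norms summing to at most $R$. Thus $\mathcal E_1$ corresponds to SIER-net and $\mathcal E_B$ to EASIER-net. Unless stated otherwise, positive constants $c,C$ depend only on $H,R,\sigma$ and may change between occurrences.

### 3.2 Variable screening

We measure signal strength as Feng and Simon (2020) do.

**Definition 1.** The predictive value at level $m$ is
$$
\gamma(m;P)=\inf\big\{\|f-\mu\|^2:\ |s(\mu)\setminus s(f)|\ge m\big\},
$$
where $f$ ranges over all square-integrable functions.

The sample size will be governed by
$$
\Psi_B(\gamma)=\min\big(B^{2/3}\gamma^{-4/3},\ \gamma^{-2}\big).
$$

**Theorem 1.** *Let $\mu\in\mathcal E_B$ and $\tau\le1$, and let the law of $X$ be arbitrary. With probability at least $1-2/(dn)$, every $f\in\mathcal E_B$ satisfies*
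$$
\|f-\mu\|^2\le4\{\hat L(f)-\hat L(\mu)\}+C\min\big(\sqrt B\,\tau^{3/4},\ \tau^{1/2}\big). \tag{2}
$$
*Suppose also that $\gamma(m;P)\ge\gamma>0$ and $n\ge C\Psi_B(\gamma)\log(dn)$. Then, on the same event, every $f\in\mathcal E_B$ with $\hat L(f)\le\hat L(\mu)$ omits fewer than $m$ relevant variables.*

The screening conclusion applies to least squares over $\mathcal E_B$. It also applies to least squares restricted to $k$ inputs whenever $|s(\mu)|\le k$, so it does not rely on selecting many variables. When $d\ge\gamma^{-2}$ and $\gamma\le1$, the sample size condition reduces to $n\ge C\Psi_B(\gamma)\log d$. The next result shows that this order is sharp.

**Theorem 2.** *Let $0<\gamma\le c$, $B\ge1$ and $d\ge\gamma^{-2}$. There is an integer $1\le m\le\sqrt d/2$ and a family of distributions, each having independent random signs as covariates, $\mu\in\mathcal E_B$, $|s(\mu)|=2m$ and $\gamma(m;P)=\gamma$, with the following property. If $n\le c\Psi_B(\gamma)\log d$, then*
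$$
\inf_{\hat s:\,|\hat s|\le\sqrt d}\ \sup_P\ P\big(|s(\mu)\setminus\hat s|\ge m\big)\ge\frac12,
\qquad
\inf_{\hat f}\ \sup_P\ P\Big(\|\hat f-\mu\|^2\ge\frac\gamma2\Big)\ge\frac12 .
$$

In particular, the rate in (2) is minimax for large $n$ when $d\ge n^2$ and $\tau\le1$.

Theorem 2 uses linear functions, many covariates and a growing $m$. One might hope that the exponent falls to $1$ when there are few covariates and each relevant one has predictive value $\gamma$ on its own. A single hidden layer rules this out.

**Theorem 3.** *Let $0<\gamma\le c$, $h=\lceil\log_2(1/\gamma)\rceil$ and $d\ge4h$. Consider the distributions having independent random signs as covariates, $\mu\in\mathcal E_1$, $|s(\mu)|=h+1$ and $\gamma(1;P)\ge\gamma$. If $n\le c\,\gamma^{-4/3}h^{-8/3}$, then*
$$
\inf_{\hat s:\,|\hat s|\le d/3}\ \sup_P\ P\big(s(\mu)\not\subseteq\hat s\big)\ge\frac12 .
$$

### 3.3 Ensembles

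Theorems 1 and 2 give the cost of enlarging the model by averaging. The screening sample size grows like $B^{2/3}$ until $B$ reaches $1/\gamma$. From then on it has the order $\gamma^{-2}\log d$ of Feng and Simon's upper bound.

This cost need not be paid when the truth is a single network. If $\mu\in\mathcal E_1$ and each member lies in $\mathcal E_1$ and fits the data as well as $\mu$, then (2) and convexity bound the squared error of the average by $C\tau^{3/4}$ for every $B$.

### 3.4 Hyperparameter tuning

We now ask whether tuning lets SIER-net match its surrogate on the surrogate's model class. Let
$$
\mathcal D_0=\operatorname{conv}\{\pm1,\pm x_1,\dots,\pm x_d\},\qquad
\mathcal V=\operatorname{conv}\{\pm g_+:g\in\mathcal D_0\}.
$$
The class $\mathcal V$ consists of the networks with one hidden layer and total variation at most one. Least squares over $\mathcal V$ has squared error $O(\tau^{1/2})$, both in sample and in the population, by the complexity bound of Barron and Klusowski (2019).

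**Definition 2.** A network is *norm-optimal* if no network with the same widths, and with each layer norm no larger, has smaller training loss. The *size* of a network is
$$
\max_{0\le l\le H}\ \|\beta\|_1\|W_1\|_1\cdots\|W_l\|_1\|w_l\|_1 .
$$

Every global minimizer of (1) is norm-optimal, for all $\lambda_1,\lambda_2\ge0$. So is every global minimizer under any other nondecreasing penalty of the layer norms, or under upper bounds on them.

**Theorem 4.** *Let $\tau\to0$.*

*(a) Fix $B$, and allow constants to depend on it. Let $d\ge n^2$, and let the covariates be independent with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. There is an integer $M\asymp\tau^{-3/8}$ such that the following holds for*
$$
\mu(x)=\frac1M\sum_{i=1}^M(x_i)_+\ \in\mathcal V. \tag{3}
$$
*With probability tending to one, every average $f$ of $B$ norm-optimal networks, of any widths, satisfies $\|f-\mu\|_n^2\ge c\,\tau^{3/8}$.*

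*(b) Let $\mu\in\mathcal V$ and let the law of $X$ be arbitrary. Fix widths with at least $\tau^{-3/8}$ nodes in the first hidden layer. Any least squares fit $\hat f$ among networks of size at most $\tau^{-3/4}$ is norm-optimal, and $\|\hat f-\mu\|_n^2\le C\tau^{3/8}$ with probability tending to one.*

Part (a) holds for all tunings simultaneously, so it covers cross-validation and oracle tuning.

The exponent comes from a mismatch between the costs of signal and noise. Approximating (3) to squared error $c/M$ requires size of order $M^2$. A network of size $A$ can lower its training loss by order $\sqrt A\,\tau^{3/4}$ by fitting noise, until this quantity becomes constant. The two errors, $1/M$ and $M\tau^{3/4}$, balance at $M=\tau^{-3/8}$.

## 4 Discussion

The SIER-net penalty and total variation lead to different rates, and neither dominates the other. A bounded penalty improves the screening exponent from $2$ to exactly $4/3$. When only the variation is bounded, tuning the layer norms cannot recover the surrogate's in-sample rate.

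The results have limits. Theorem 1 concerns constrained fits and does not assert that minimizers of (1) attain the same rate. Theorem 3 is sharp only up to logarithms. Theorem 4 concerns prediction rather than screening, and it does not cover arbitrary local minima. It uses in-sample error because every interpolating network is norm-optimal, including one that adds very narrow spikes to $\mu$. We leave open a population version for minimizers of (1) with positive penalties.

# Appendix

## A Proofs

Given the design, write $G(\mathcal C)=\mathbb E_\xi\sup_{f\in\mathcal C}\langle\xi,f\rangle_n$ for the Gaussian complexity of a class $\mathcal C$. We use the following standard facts (Ledoux and Talagrand, 1991).

- **(G1)** $G$ is monotone, vanishes on singletons and is unchanged by taking convex hulls. It is additive over Minkowski sums, satisfies $G(a\mathcal C)=|a|G(\mathcal C)$, and is subadditive over unions of classes containing zero.
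- **(G2)** Applying a 1-Lipschitz map to the function values does not increase $G$. The map may depend on the observation.
- **(G3)** If $\|f\|_n\le\rho$ on $\mathcal C$, the supremum deviates from $G(\mathcal C)$ by more than $\rho\sqrt{2t/n}$, in a given direction, with probability at most $e^{-t}$.
- **(G4)** A class containing $q$ functions at mutual empirical distance at least $\delta$ has complexity at least $c\delta\sqrt{\log q/n}$.

By positive homogeneity, a network of size at most $A$ can be rewritten so that
$$
\|\beta\|_1\le1,\qquad\|W_l\|_1\le1,\qquad\|w_l\|_1\le A. \tag{4}
$$
(A branch downstream of a zero weight array is constant and can be absorbed into $b$.) In particular, $|f-f(0)|\le A$.

Let $\mathcal S_A$ be the set of functions computed by networks of size at most $A$ with $|f(0)|\le3A$. Then $\mathcal S_A=A\mathcal S_1$. Let $\mathcal S_{A,B}$ be the set of averages of $B$ elements of $\mathcal S_A$.

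### A.1 Complexity bounds

The first lemma is the main tool. It says that recording about $N$ edges reduces the remaining complexity by a factor of $N$.

**Lemma 1.** *For every integer $N\ge0$, the class $\mathcal S_1$ is covered by at most $\{2d(N+1)\}^{CN}$ classes that do not depend on the design, each satisfying*
$$
G\le\frac{C}{N+1}\sqrt{\frac{\log(2d)}n}\qquad\text{for every design.}
$$

*Proof.* Put $\phi_t(y)=(y+t)_+-t_+$ and
$$
\mathcal D_j=\operatorname{conv}\big(\mathcal D_{j-1}\cup\{\pm\phi_t(g):g\in\mathcal D_{j-1},\ t\in\mathbb R\}\big),\qquad\mathcal D=\mathcal D_H .
$$
These classes are convex, symmetric and bounded by one, so it suffices to take $|t|\le1$. They contain the constants in $[-1,1]$. By (G1) and (G2), the functions $\phi_t(g)$ have complexity at most $3G(\mathcal D_{j-1})$, and hence $G(\mathcal D_j)\le7G(\mathcal D_{j-1})$. The Gaussian maximal inequality for $\mathcal D_0$ now gives $G(\mathcal D)\le C\sqrt{\log(2d)/n}$.

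*Forward and backward weights.* Consider one branch of a network normalized by (4) with $A=1$. Regard it as a layered network with output node $o$ and last weight array $\alpha_lw_l$. Write $W_{vu}$ for the weight from node $v$ to node $u$, and $y_u$ for the value of node $u$ minus its value at $x=0$. Then
$$
y_i=\beta_ix_i\ \text{ at inputs},\qquad
y_u=\phi_{t_u}\Big(\sum_vW_{vu}y_v\Big)\ \text{ at hidden nodes},\qquad
y_o=\sum_vW_{vo}y_v .
$$
The sums are bounded by one, so we may take $|t_u|\le1$. Define
$$
a_i=|\beta_i|,\quad a_u=\sum_v|W_{vu}|a_v,\qquad\qquad c_o=1,\quad c_v=\sum_u|W_{vu}|c_u .
$$
Induction shows that $y_u\in a_u\mathcal D$, and that in every layer
$$
\sum_ua_u\le1,\qquad\sum_uc_u\le1. \tag{5}
$$
The filter is what makes the first inequality hold in the input layer. We also get $\mathcal S_1\subseteq(H+4)\mathcal D$, which settles the case $N=0$. Assume from now on that $N\ge1$.

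*Encoding a branch.* Call a pair $(v,u)$ in consecutive layers a *heavy edge* if $a_vc_u>1/N$. By (5), there are fewer than $N$ heavy edges between any two consecutive layers. The *skeleton* consists of these edges, their endpoints and $o$.

Round the heavy weights, and the values $\beta_i$ and $t_u$ on the skeleton, toward zero to multiples of $1/N$. Mark rounded values with a tilde, and set $\tilde W_{vu}=0$ on all other edges. At skeleton inputs put $\eta_i=1/N$. At the other skeleton nodes, let $\eta_u$ be
$$
\sum_v|W_{vu}-\tilde W_{vu}|\,a_v+\frac2N
$$
rounded up to a multiple of $1/N$. Then $\eta_u\le4$. Between any two consecutive layers,
$$
\sum_{v,u}a_v|W_{vu}-\tilde W_{vu}|c_u
\le\frac1N\sum_{\text{not heavy}}|W_{vu}|+\frac1N\sum_{\text{heavy}}a_vc_u\le\frac2N .
$$
Together with (5), this gives
$$
\sum_{u\in\text{skeleton}}c_u\eta_u\le\frac{5(H+2)}N. \tag{6}
$$

The *code* of the branch lists its skeleton, the rounded values and the numbers $\eta_u$. Hidden skeleton nodes are numbered consecutively, while inputs keep their indices. There are at most $(2dN)^{CN}$ codes, regardless of the widths.

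*Complexity given the code.* Fix a code that occurs. For each skeleton node $u$, let $G_u$ be the complexity of the set of functions $y_u$ over all branches with this code.

At an input, $G_i\le\eta_iG(\mathcal D)$. At a hidden node,
$$
y_u=\Big(\tilde t_u+\sum_v\tilde W_{vu}y_v+e_u\Big)_+-(\tilde t_u)_++e_u',
$$
where
$$
e_u=t_u-\tilde t_u+\sum_v(W_{vu}-\tilde W_{vu})y_v\in\Big(\eta_u-\frac1N\Big)\mathcal D,\qquad
e'_u=(\tilde t_u)_+-(t_u)_+\in\frac1N\mathcal D .
$$
Therefore (G1) and (G2) give
$$
G_u\le\sum_v|\tilde W_{vu}|\,G_v+\eta_u\,G(\mathcal D).
$$
The same inequality holds at $o$. Take any one branch with this code and unroll the recursion, using $|\tilde W_{vu}|\le|W_{vu}|$. By (6),
$$
G_o\le G(\mathcal D)\sum_uc_u\eta_u\le\frac{5(H+2)}N\,G(\mathcal D).
$$

Finally, record the codes of all $H+1$ branches, and an interval of length $1/N$ containing $f(0)$. Adding the complexities proves the lemma. ∎

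For a bounded interval $I$, write $[f]_I$ for $f$ clipped to $I$.

**Lemma 2.** *Fix $\mu$, numbers $A,\kappa>0$, an integer $0\le N\le n$ and an interval $I$ of length $\ell$. Each of the following holds for all $f\in\mathcal S_{A,B}$ simultaneously, with probability at least $1-(dn)^{-N-1}$:*
$$
\langle\xi,f-\mu\rangle_n\le\kappa\|f-\mu\|_n^2+C\frac{A\sqrt\tau}{N+1}+C\frac{(BN+1)\tau}{\kappa}, \tag{7}
$$
$$
\big\|[f]_I-[\mu]_I\big\|^2\le2\|f-\mu\|_n^2+C\ell\frac{A\sqrt\tau}{N+1}+C\ell^2(BN+1)\tau. \tag{8}
$$

*Proof.* Put $t=C(BN+1)\log(dn)$ and $\omega=CA\sqrt\tau/(N+1)$. By Lemma 1 and (G1), $\mathcal S_{A,B}$ is covered by at most $e^t$ classes of complexity at most $\omega$. It suffices to treat one class with failure probability $e^{-2t}$. Set $t_j=3\cdot4^jt$ for $j\ge0$, so that $\sum_je^{-t_j}\le e^{-2t}$.

For (7), put $\rho=4\sqrt{6t/n}/\kappa$. By (G3), except with probability $e^{-t_j}$, all $f$ in the class with $\|f-\mu\|_n\le2^j\rho$ satisfy
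$$
\langle\xi,f-\mu\rangle_n\le\omega+\kappa4^{j-1}\rho^2 .
$$
Choose the smallest admissible $j$. The last term is at most $\kappa\|f-\mu\|_n^2$ if $j\ge1$, and equals $24t/(\kappa n)$ if $j=0$.

For (8), put $u=([f]_I-[\mu]_I)^2\in[0,\ell^2]$. This is a $2\ell$-Lipschitz function of the value of $f$. Write $P_n$ for the empirical law. Symmetrization, comparison of Rademacher with Gaussian complexity, and (G2) give $\mathbb E\sup(P-P_n)u\le6\ell\omega$.

We use Bousquet's (2002) inequality in the following form. For functions with values in $[0,b]$ and variances at most $v$, the supremum $Z$ of $(P-P_n)u$ satisfies
$$
Z\le2\mathbb EZ+\sqrt{2vx/n}+2bx/n
$$
except with probability $e^{-x}$.

Apply it to the subclass $\{Pu\le4^j\delta\}$, with $b=\ell^2$, $v=\ell^24^j\delta$ and $x=t_j$. If $\delta=C(\ell\omega+\ell^2t/n)$ with $C$ large, it gives $Z\le4^j\delta/8$. Choosing the smallest admissible $j$ shows that either $Pu\le\delta$ or $Pu\le2P_nu$. Since $P_nu\le\|f-\mu\|_n^2$, (8) follows. ∎

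### A.2 Variable screening

We will repeatedly use the identity
$$
\hat L(f)-\hat L(\mu)=\|f-\mu\|_n^2-2\sigma\langle\xi,f-\mu\rangle_n. \tag{9}
$$

**Proof for Theorem 1.** Nonnegative numbers with sum at most $R$ have product at most $A=e^R$. We may also shift the intercepts of the members of $f\in\mathcal E_B$ so that each member equals $f(0)$ at the origin. Hence $\mathcal E_B\subseteq\mathcal S_{A,B}$.

Take $N=\lfloor B^{-1/2}\tau^{-1/4}\rfloor\le n$. Considering $N=0$ and $N\ge1$ separately gives
$$
\frac{\sqrt\tau}{N+1}+(BN+1)\tau\le3r,\qquad r=\min\big(\sqrt B\,\tau^{3/4},\tau^{1/2}\big).
$$
By (9) and (7) with $\kappa=1/(4\sigma)$,
$$
\|f-\mu\|_n^2\le2\{\hat L(f)-\hat L(\mu)\}+Cr .
$$
Now (8) with $I=[-1,1]$ proves (2). The sample size condition makes the last term of (2) smaller than $\gamma$, so the screening claim follows from Definition 1. ∎

**Proof for Theorem 2.** For a small constant $c_0$, put
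$$
m=\lfloor c_0\gamma\Psi_B(\gamma)\rfloor,\qquad k=2m,\qquad a=\sqrt{\gamma/m}.
$$
For small $\gamma$, we have $m\ge1$ and $k\le1/\gamma\le\sqrt d$. Moreover, $ka\le2\sqrt{c_0}$ and $k^2a/B\le4c_0^{3/2}$. For each set $S$ of $k$ coordinates, let $\mu_S=a\sum_{i\in S}x_i$. With independent signs as covariates, $\gamma(m;P)=ma^2=\gamma$.

We check that $\mu_S\in\mathcal E_B$. In the linear branch, a coefficient $u$ costs $2\sqrt{|u|}$.

- If $B\le k$, divide $S$ as evenly as possible among the members, with coefficients $Ba$. Each member costs at most $2\lceil k/B\rceil\sqrt{Ba}\le4k\sqrt{a/B}$.
- If $B>k$, give each variable $\lfloor B/k\rfloor$ members of its own and set the other members to zero. Each member costs at most $2\sqrt{2ka}$.

For small $c_0$, both costs are at most $R$, and $|\mu_S|\le ka\le1$.

Draw $S$ uniformly. Let $Q$ be the joint law of $S$ and the data when the regression function is replaced by zero. The Kullback–Leibler divergence of the true joint law from $Q$ is $nka^2/(2\sigma^2)=n\gamma/\sigma^2$. Under $Q$, the sets $S$ and $\hat s$ are independent. For $d\ge256$, therefore,
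$$
Q\big(|S\setminus\hat s|<m\big)\le\binom{2m}m d^{-m/2}\le d^{-m/4}.
$$
Data processing for the indicator of this event bounds its true probability by
$$
\frac{n\gamma/\sigma^2+\log2}{(m/4)\log d},
$$
which is at most $1/2$ under the stated conditions.

Given an estimator $\hat f$, let $\hat s$ index the $k$ largest of the coefficients $\mathbb E_X[\hat f(X)X_i]$. If $m$ elements of $S$ are omitted, pair them with $m$ false selections. The squared coefficient errors in each pair sum to at least $a^2/2$. Bessel's inequality then gives $\|\hat f-\mu_S\|^2\ge\gamma/2$, which proves the second bound. ∎

**Proof for Theorem 3.** Write $\chi_U=\prod_{i\in U}x_i$. For a small constant $c_0$, put
$$
q=\lfloor c_0\gamma^{-1/3}h^{-8/3}\rfloor,\qquad a=\sqrt{\gamma/q}.
$$
Choose $q$ disjoint families of subsets of $\{1,\dots,h\}$, each with $\lfloor2^h/q\rfloor$ members. Independently, draw $U_j$ uniformly from family $j$ and $J$ uniformly from $\{h+1,\dots,d\}$. On sign vectors, define
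$$
\mu=\sqrt\gamma\,\chi_{\{1,\dots,h\}}+g,\qquad g=a\,x_J\sum_{j=1}^q\chi_{U_j}.
$$
The characters are orthonormal. Omitting $x_J$ therefore costs $qa^2=\gamma$, and omitting any of $x_1,\dots,x_h$ costs at least $\gamma$.

A product of $p\le h+1$ signs is a function of their sum. Its piecewise linear interpolant is bounded by one. It equals a constant plus $p$ rectified linear units, with inner weights one and outer weights at most two in absolute value.

Thus $\mu$ is computed by branch 1, with
$$
\|\beta\|_1=h+1,\qquad\|W_1\|_1\le2q(h+1)^2,\qquad\|w_1\|_1\le4(h+1)\sqrt{q\gamma}.
$$
The product of these norms is at most $128c_0^{3/2}\le(R/3)^3$. We can therefore rescale so that each is at most $R/3$. Also $|\mu|\le2\sqrt{q\gamma}\le1$ for small $\gamma$. Hence $\mu\in\mathcal E_1$.

Let $Q$ be the law of the data when $g$ is replaced by zero. Let $\bar P_J$ be their law given $J$, averaged over the sets $U_j$. For two independent draws $g,g'$ with the same $J$, the Gaussian likelihood gives
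$$
1+\chi^2(\bar P_J,Q)=\mathbb E_{g,g'}\big(\mathbb E_Xe^{gg'/\sigma^2}\big)^n .
$$
Here $\mathbb E_Xgg'=a^2Z$, where $Z$ is binomial with $q$ trials and success probability at most $2q\gamma$. For small $\gamma$ we also have $|gg'|\le q\gamma\le\sigma^2$ and $\mathbb E_X(gg')^2\le q\gamma^2$.

Use $e^u\le1+u+u^2$ for $|u|\le1$. For $n\le\sigma^2q/\gamma$, we obtain
$$
1+\chi^2(\bar P_J,Q)\le e^{q^2\gamma/\sigma^2}\,\mathbb Ee^Z\le\exp\{(\sigma^{-2}+4)q^2\gamma\}.
$$
The right side tends to one as $\gamma\to0$. So every $\bar P_J$ is within total variation distance $1/18$ of $Q$ for small $\gamma$.

Under $Q$, the probability that $J\in\hat s$ is at most $(d/3)/(d-h)\le4/9$. Under the prior it is therefore at most $1/2$. ∎

### A.3 Hyperparameter tuning

We need matching lower and upper bounds on the size required for approximation.

**Lemma 3.** *Let the covariate density and $\mu$ be as in Theorem 4(a), with any $6B\le M\le d$. Let $f$ be an average of $B$ networks of size at most $A\le\{M/(48B)\}^2$. For every interval $I$,*
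$$
\big\|[f]_I-\mu\big\|^2\ge\frac1{1280M}.
$$

*Proof.* All vectors and gradients below refer to the first $M$ coordinates. Normalize each member by (4), and put $q=M/(6B)\ge1$.

For a node $v$ in the first hidden layer of a member, let $\nu_v=(\beta_iW_{1,iv})_{i\le M}$. Let $c_v$ be the total absolute weight of the paths from $v$ to that member's output, including the factors $\alpha_l$. Then $\sum_vc_v\le A$.

Let $U\subseteq\mathbb R^M$ be the subspace orthogonal to the following vectors, collected over all members:

- the coefficient vector of the linear branch;
- the coordinate vectors $e_i$ with $|\beta_i|>1/q$;
- the vectors $\nu_v$ with $c_v>A/q$.

There are at most $B(1+2q)\le M/2$ such vectors. Hence the orthogonal projection $\Pi$ onto $U$ has trace at least $M/2$.

Let $\nu'_v$ be $\nu_v$ with the coordinates having $|\beta_i|>1/q$ set to zero. Then $\sum_v\|\nu_v'\|_2\le1/q$ for each member. Along a direction $u\in U$, the member has Lipschitz constant at most $(A/q)\sum_v|\langle\nu'_v,u\rangle|$. The covariates are independent and centered, so $\mathbb E|\langle\nu'_v,\Pi X\rangle|\le\|\nu_v'\|_2$. For $F=[f]_I$, it follows that
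$$
\big|\mathbb E\langle\nabla F,\Pi X\rangle\big|\le\frac A{q^2}\le\frac1{64}.
$$
On the other hand, $\mathbb E(X_i)_+=5/32$, so
$$
\mathbb E\langle\nabla\mu,\Pi X\rangle=\frac5{32}\cdot\frac{\operatorname{tr}\Pi}M\ge\frac5{64}.
$$

The negative logarithmic derivative of the density is $r(x)=4x/(1-x^2)$. Put
$$
T=\sum_{i,j\le M}\Pi_{ij}\{r(X_i)X_j-\mathbf 1_{i=j}\}.
$$
The density vanishes at $\pm1$. Integration by parts therefore gives $\mathbb E[gT]=\mathbb E\langle\nabla g,\Pi X\rangle$ for every Lipschitz $g$.

Direct integration gives
$$
\mathbb EX_i^2=\tfrac17,\qquad\mathbb Er(X_i)^2=10,\qquad\mathbb EX_ir(X_i)=1,\qquad\mathbb EX_i^2r(X_i)^2=6 .
$$
The diagonal terms of $T$, and the terms belonging to distinct unordered pairs, are mutually orthogonal. Thus
$$
\mathbb ET^2=5\sum_i\Pi_{ii}^2+\frac{34}7\sum_{i<j}\Pi_{ij}^2\le5M .
$$
By Cauchy–Schwarz, $1/16\le\mathbb E[(\mu-F)T]\le\sqrt{5M}\,\|\mu-F\|$. ∎

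**Lemma 4.** *For every $\mu\in\mathcal V$, every design and every integer $M\ge1$, there is $f_0\in\mathcal S_{CM^2}$ with $\|f_0-\mu\|_n^2\le17/M$. It uses only branch 1, with at most $7M$ hidden nodes.*

*Proof.* Write $\mu=\mathbb E[\varsigma g_+]$ for a random pair $(\varsigma,g)\in\{\pm1\}\times\mathcal D_0$. Given this pair, draw an independent sequence from $\{\pm1,\pm x_1,\dots,\pm x_d\}$ with mean $g$. Let $g_j$ be the average of its first $4^j$ terms. Put
$$
\Delta_0=\varsigma(g_0)_+,\qquad\Delta_j=\varsigma\{(g_j)_+-(g_{j-1})_+\}\quad(j\ge1).
$$
At every point, $\mathbb E(g_j-g)^2\le4^{-j}$ and $\mathbb E\Delta_j^2\le4^{1-j}$.

Let $J=\lceil\log_4M\rceil$ and $M_j=\lceil3^{-j}M\rceil$. Define $f_0$ as the sum, over $0\le j\le J$, of the average of $M_j$ copies of $\Delta_j$, with all copies independent. At every point, its squared bias is at most $4^{-J}\le1/M$. Its variance is at most $\sum_j4^{1-j}3^j/M\le16/M$. Some realization therefore has the stated error.

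This realization uses at most $2\sum_jM_j\le7M$ nodes, and $|f_0(0)|\le2(J+1)$. It remains to bound its size.

Put $\rho_j=(4^j/M_j)^{1/3}$. A node at level $j$ uses at most $4^j$ inputs. Let it contribute $4^{-j}\rho_j$ to the filter coefficient of each. Expressed through the filtered inputs, its incoming weights have norm at most $4^j/\rho_j$, and its outgoing weight is $\pm1/M_j$. By homogeneity, both can be made at most $\rho_j$.

Each of $\|\beta\|_1$, $\|W_1\|_1$ and $\|w_1\|_1$ is now at most
$$
2\sum_{j\le J}M_j\rho_j\le2\sum_{j\le J}\big\{M^{2/3}(4/9)^{j/3}+4^{j/3}\big\}\le CM^{2/3}.
$$
Their product is at most $CM^2$. ∎

**Proof for Theorem 4(a).**

*Step 1: covariates that fit the noise.* Put $K=\lfloor1/\tau\rfloor\le n$. With probability tending to one,
$$
\Big\|\sum_{j\in J}X_j\Big\|_n^2\le10|J|\quad\text{for all }|J|\le K,\qquad
\|X_i-X_j\|_n^2\ge\frac17\quad\text{for all }i\ne j. \tag{10}
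$$
For the first claim, $Z=|J|^{-1/2}\sum_{j\in J}X_j$ is sub-Gaussian with variance proxy one, so $\mathbb Ee^{Z^2/4}\le\sqrt2$. Each nonempty set thus fails with probability at most $e^{-2n}$, and there are at most $(dn)^K\le e^n$ sets. The second claim follows from Hoeffding's inequality, since the mean is $2/7$ and $\log d=o(n)$.

Condition on a design satisfying (10). Form $K$ disjoint groups of $\lfloor\sqrt d\rfloor$ covariates, which is possible because $d\ge n^2$. By (G4), the maximum of $\langle\xi,X_j\rangle_n$ in each group has mean at least $2c_1\sqrt\tau$.

Let $J_k$ collect the maximizers of the first $k$ groups. By (G3) and (10),
$$
\Big\langle\xi,\sum_{j\in J_k}X_j\Big\rangle_n\ge c_1k\sqrt\tau \tag{11}
$$
except with probability $(dn)^{-c_1^2k/20}$. So (11) holds for all $k\le K$ with probability tending to one.

Set
$$
\theta=\frac{c_1\sigma\sqrt\tau}{20},\qquad M=\lceil10B\theta^{-3/4}\rceil,\qquad
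k_0=\Big\lceil\frac B{\theta^2M}\Big\rceil,\qquad A_k=\theta k^2 .
$$
Then $M\asymp\tau^{-3/8}$ and $k_0\tau\asymp1/M$. For small $\tau$, we have $k_0<K$ and
$$
1\le A_{k_0}\le\frac{4B^2}{\theta^3M^2}\le\Big(\frac M{48B}\Big)^2 .
$$

Let $\mu_0=\mu-5/32$. We have $\mathbb E\mu_0^2\le1/(14M)$ and $\mathbb E\mu_0^4\le3/M^2$. Since $M=o(n)$, Chebyshev's inequality shows that, with probability tending to one,
$$
\|\mu_0\|_n^2\le\frac1M,\qquad\sigma|\langle\xi,\mu_0\rangle_n|\le\frac1M,\qquad\|\xi\|_n\le2,\qquad|\bar Y|\le2 .
$$
We work on all these events.

Define $h_k=5/32+\theta\sum_{j\in J_k}x_j$ for $0\le k\le K$, with $J_0$ empty. Equations (9)–(11) give
$$
\hat L(h_k)-\hat L(\mu)\le\frac4M+20\theta^2k-40\theta^2k=\frac4M-20\theta^2k. \tag{12}
$$

*Step 2: consequences of norm-optimality.* If a network has size at least $A_k$, then $h_k$ can be computed with the same widths and no larger layer norms. To do so:

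1. Put all of $\alpha$ on a branch attaining the size.
2. Spread the norms of the filter and of the next weight array evenly over $J_k$.
3. Use one node in each hidden layer of the branch, with a bias large enough to keep it active.

This yields any common coefficient between zero and the size divided by $k^2$. The constant function $h_0$ is available at every size.

A norm-optimal network also has an optimal intercept, so its sample mean is $\bar Y$. If its size is at most $A'$ with $A'\ge1$, its value at the origin is at most $A'+2\le3A'$ in absolute value. It therefore lies in $\mathcal S_{A'}$.

Let $f$ be an average of $B$ norm-optimal networks, and let $A$ be their largest size. Suppose that $A\ge A_k$ for some $k_0\le k\le K$. Compare the largest member with $h_k$ and the others with $h_0$. Convexity of $\hat L$ and (12) give
$$
\hat L(f)-\hat L(\mu)\le\frac4M-\frac{20\theta^2k}B\le-\frac{16\theta^2k}B .
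$$
By (9), there is a constant $c_2>0$ such that
$$
\langle\xi,f-\mu\rangle_n\ge c_2k\tau. \tag{13}
$$

*Step 3: three ranges of size.*

First suppose that $A\le A_{k_0}$. Let $I$ have center $5/32$ and length $\ell=2M^{-1/4}$. The fourth-moment bound gives $\|[\mu]_I-\mu\|^2\le3M^{-3/2}$. By Lemma 3, it follows that $\|[f]_I-[\mu]_I\|^2\ge c/M$ for small $\tau$. Apply (8) to $\mathcal S_{A_{k_0},B}$ with $N=k_0$. Its last two terms are $O(\ell k_0\tau)=o(1/M)$. Hence $\|f-\mu\|_n^2\ge c/M$.

Next suppose that $A_k\le A\le A_{k+1}$ for some $k_0\le k<K$. Apply (7) to $\mathcal S_{A_{k+1},B}$ with $N=Dk$ and $\kappa=D^2$, where $D$ is a large fixed integer. Eventually $N\le n$, and the failure probabilities sum over $k$ to $o(1)$. We obtain
$$
\langle\xi,f-\mu\rangle_n\le D^2\|f-\mu\|_n^2+\frac{Ck\tau}D,
$$
with $C$ independent of $D$. Choose $D\ge2C/c_2$. Then (13) gives $\|f-\mu\|_n^2\ge ck\tau\ge c/M$.

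Finally suppose that $A\ge A_K$. Then (13) and $\|\xi\|_n\le2$ give $\|f-\mu\|_n\ge c_2K\tau/2\ge c_2/4$.

In all three cases, $\|f-\mu\|_n^2\ge c\tau^{3/8}$. None of the events used depends on the choice of $f$. ∎

**Proof for Theorem 4(b).** Size is nondecreasing in each layer norm, so $\hat f$ is norm-optimal. Put $A=\tau^{-3/4}$. As in Step 2, $\hat f\in\mathcal S_A$ on the event $|\bar Y|\le2$, whose probability tends to one.

Lemma 4 with $M=\lfloor c\tau^{-3/8}\rfloor$ supplies a feasible $f_0\in\mathcal S_A$ with $\|f_0-\mu\|_n^2\le C\tau^{3/8}$.

Apply (7) to both $\xi$ and $-\xi$, with $B=1$, $N=\lfloor\tau^{-5/8}\rfloor$ and $\kappa=1/(4\sigma)$. Its last two terms are $O(\tau^{3/8})$. Since $\hat L(\hat f)\le\hat L(f_0)$, identity (9) gives
$$
\tfrac12\|\hat f-\mu\|_n^2\le\tfrac32\|f_0-\mu\|_n^2+C\tau^{3/8}\le C\tau^{3/8}.\qquad∎
$$
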